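# Max $K$-armed bandit: the price of finite memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much memory the max $K$-armed bandit problem requires when rewards are heavy-tailed. Suppose first that the best arm is known to have tail index at most $\alpha$, and the other arms at least $\rho\alpha$. With $S$ memory states and horizon $n$, the minimax ratio of the extreme regret to the optimal expected maximum is then of exact order $n^{\gamma_S-1}$, where
$$\gamma_S=\frac{\rho}{\rho^{\lfloor S/K\rfloor}+\rho^{\lceil S/K\rceil}-1}.$$
The constants do not depend on $S$. Suppose next that nothing is known about the parameters. We characterize the memory needed at every superlogarithmic level of exploration up to $n^\delta$, $\delta<1$. In particular, vanishing regret is achievable if and only if $S\to\infty$, and the guarantee of ExtremeETC if and only if $S\gg\log n/\log\log n$.

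## 1 Introduction

In a multi-armed bandit problem, a strategy $\pi$ chooses at each round $t$ an arm $I_t$ among $K\ge2$ and receives an independent reward from the law of that arm. Performance is usually measured by the sum of the rewards. In the *max $K$-armed bandit* of Cicirello and Smith (2005), also called the *extreme bandit*, only the largest reward counts. Let $G_n^{(\pi)}$ be the largest reward collected in $n$ rounds, and $G_n^{(k)}$ the largest of $n$ draws from arm $k$. With $k^*$ the best arm, the expected extreme regret and the relative regret are
$$\mathbb E[R_n]=\mathbb E[G_n^{(k^*)}]-\mathbb E[G_n^{(\pi)}],\qquad r_n=\mathbb E[R_n]\big/\mathbb E[G_n^{(k^*)}].$$

Following Carpentier and Valko (2014), we take nonnegative second-order Pareto rewards: the tail $\bar F_k=1-F_k$ of arm $k$ satisfies
$$|\bar F_k(x)-C_kx^{-\alpha_k}|\le C'x^{-\alpha_k(1+\beta_k)}\qquad(x>0)$$
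for positive constants $\alpha_k,\beta_k,C_k,C'$. An *instance* is a family of such arms whose two smallest indices satisfy $1<\alpha_{(1)}<\alpha_{(2)}$. The best arm $k^*$ is the one with index $\alpha_*=\alpha_{(1)}$. It maximizes $\mathbb E[G_n^{(k)}]$ for large $n$, and $\mathbb E[G_n^{(k^*)}]$ is of order $n^{1/\alpha_*}$ (Achab et al., 2017, Lemma 1 and Theorem 1).

Memory is one of the criteria by which algorithms for this problem are compared. ExtremeHunter (Carpentier and Valko, 2014) stores $O(n)$ rewards. Given a lower bound $b\ge1$ on the $\beta_k$, Achab et al. (2017) proved that its regret is $O((\log n)^dn^{1/\alpha_*-1})$ with $d=2(2b+1)/b$. Their ExtremeETC algorithm has the same guarantee and stores only $O((\log n)^d)$ rewards. Bhatt et al. (2021) and Baudry et al. (2022) later removed the need to know $b$. The QoMax-ETC algorithm of the latter stores one real number per arm and batch, and its guarantee uses at least of order $\log n$ batches. To our knowledge, no lower bound on memory is known. We ask: **what is the smallest extreme regret achievable with a given number of memory states?**

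We use the model of Hellman and Cover (1970) and Cover and Hellman (1970). They showed that the optimal long-run error rate, in testing and in two-armed bandits, is determined by the extreme values of the likelihood ratio. For Pareto laws this ratio is unbounded and the infimum of the long-run error rate is zero, which says nothing about regret at a finite horizon. Finite samples have been studied in passive testing, where exploration has no cost (Flower and Hellman, 1972; Cover et al., 1976; see the survey of Berg et al., 2023). For classical bandits, Liau et al. (2018) obtain logarithmic regret with $O(\log(Kn))$ bits.

We give two answers. The first applies when an interval $(\alpha,\rho\alpha)$ separating $\alpha_{(1)}$ from $\alpha_{(2)}$ is known. The minimax relative regret with $S$ states is then of order $n^{\gamma_S-1}$, where
$$\gamma_S=\frac{\rho}{\rho^{\lfloor S/K\rfloor}+\rho^{\lceil S/K\rceil}-1}.\tag{1}$$
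For $\alpha_*=\alpha$, a fixed number of states thus gives vanishing regret, and $\Theta(\log\log n)$ states are necessary and sufficient to match ExtremeETC. The second answer is a necessary and sufficient condition for strategies that must work on every instance. Matching ExtremeETC then takes exponentially more states, but still fewer than $\log_2\log n$ bits.

Section 2 relates extreme regret to the number of suboptimal pulls. Section 3 presents the ExtremeLadder algorithm, and Section 4 proves that it is optimal for every $S$. Section 5 treats unknown tails, and Section 6 works out an example. Some proofs are placed in the Appendix.

## 2 Extreme regret and suboptimal pulls: a truncation argument

The times at which a strategy explores are correlated with the rewards it has collected. We deal with this by conditioning the arms.

Write $F_*=F_{k^*}$, $G_t=G_t^{(\pi)}$, $G_0=0$ and $T_h=\#\{t\le h:I_t\ne k^*\}$. When all $F_k(x)$ are positive, let $\mathbb E^x$ and $\mathbb P^x$ refer to the same strategy run on arms whose laws are conditioned on $[0,x]$. Put $W_h(x)=\mathbb E^x[T_h]$. For any nonnegative function $Z$ of the first $t$ rounds and of $I_{t+1}$, a change of measure gives
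$$\mathbb E[Z\mathbf 1\{G_t\le x\}]=\mathbb E^x\Big[Z\prod_{i\le t}F_{I_i}(x)\Big].\tag{2}$$

**Theorem 1 (Truncation bounds).** *The following hold for every strategy.*

*(i) Let $n\ge2$ and $w\ge1$. If $F_*(x_0)^n\le1/n$ and $W_n(x)\le w$ for all $x\ge x_0$, then $r_n\le4w/n$.*

*(ii) Suppose the arms are exactly Pareto, that is, $\bar F_k(x)=x^{-\alpha_k}$ for $x\ge1$. Then $r_n\ge c\,W_h(x)/n$ whenever $2\le2h\le x^{\alpha_*}\le2n$, where $c>0$ depends only on $\alpha_{(1)}$ and $\alpha_{(2)}$.*

*Proof.* We have $\mathbb E[R_n]=\int_0^\infty\{\mathbb P(G_n\le y)-F_*(y)^n\}\,dy$.

(i) For $y\ge x_0$, identity (2) and the convexity of $t\mapsto F_*(y)^{n-t}$ on $[0,n]$ give
$$\mathbb P(G_n\le y)\le\mathbb E^y[F_*(y)^{n-T_n}]\le F_*(y)^n+\frac wn\big(1-F_*(y)^n\big).$$
For $y<x_0$, it follows that $\mathbb P(G_n\le y)\le\mathbb P(G_n\le x_0)\le2w/n\le(4w/n)(1-F_*(y)^n)$. Integrate over $y$.

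(ii) Telescoping $\mathbb P(G_t\le y)F_*(y)^{n-t}$ over $t$ gives
$$\mathbb P(G_n\le y)-F_*(y)^n=\sum_{t=1}^nF_*(y)^{n-t}\,\mathbb E\big[\mathbf 1\{G_{t-1}\le y\}(F_{I_t}(y)-F_*(y))\big],$$
and every term is nonnegative. Let $y\ge y_n=(2n)^{1/\alpha_*}$. Then $F_*(y)^n\ge1/2$. For $k\neq k^*$ we also have $F_k(y)-F_*(y)\ge c_0y^{-\alpha_*}$, with $c_0=1-2^{1-\alpha_{(2)}/\alpha_*}$. Since $y\ge x$ and $F_*(x)^h\ge1/2$, identity (2) yields, for $t\le h$,
$$\mathbb P(G_{t-1}\le y,\ I_t\ne k^*)\ge\tfrac12\mathbb P^x(I_t\ne k^*).$$
Integrating over $y\ge y_n$ gives $\mathbb E[R_n]\ge c_0W_h(x)y_n/(8n(\alpha_*-1))$. Finally, $\mathbb E[G_n^{(k^*)}]\le y_n+\int_{y_n}^\infty ny^{-\alpha_*}dy\le\alpha_*y_n/(\alpha_*-1)$. ∎

On any instance, $F_k\ge F_*$ for all $k$ beyond some $y_0$, so (2) gives $\mathbb E[R_n]\ge-y_0F_*(y_0)^n$. Negative regret is therefore exponentially small and can be ignored.

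## 3 The ExtremeLadder algorithm

### 3.1 Finite-state strategies and preliminaries

**Definition 1.** An *$S$-state strategy* has a state $s_t$ in a set of at most $S$ elements, with $s_1$ drawn from a law $\lambda$. In state $s$ it pulls arm $i$ with probability $q_s(i)$. It then draws its next state from a law that depends only on $s$, $i$ and the reward. These rules may depend on $n$, but not on $t$.

Any counter or clock must therefore be part of the state. As in Hellman and Cover (1970), the fixed rules and the randomization are not charged to memory.

For $\alpha,\rho>1$ and $B\ge1$, let $\mathcal C(\alpha,\rho,B)$ be the class of instances with $\alpha_*\le\alpha$ such that, for all $y\ge1$,
$$B^{-1}y^{-\alpha_*}\le\bar F_*(y)\le By^{-\alpha_*},\qquad \bar F_k(y)\le By^{-\rho\alpha}\quad(k\ne k^*).$$
Every instance with $\alpha_{(1)}\le\alpha<\rho\alpha\le\alpha_{(2)}$ belongs to this class for some $B$.

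Conditioning on $[0,x]$ does not increase a tail, and lowers it by at most $\bar F_k(x)$. Put $B_1=2B$. On $\mathcal C(\alpha,\rho,B)$, the conditioned tails thus satisfy
$$\bar F^x_*(y)\ge y^{-\alpha}/B_1,\qquad\bar F^x_k(y)\le B_1y^{-\rho\alpha}\quad(k\ne k^*),\qquad\text{for }1\le y\le x/(2B^2).\tag{3}$$

Set $\kappa=1-1/\rho$ and $m=\lfloor S/K\rfloor$. Define $z_{j+1}=\rho z_j+\kappa$, starting from $z_0=1$ if $K\nmid S$ and from $z_1=1+\kappa$ if $K\mid S$. Each step multiplies $z_j+1/\rho$ by $\rho$, so
$$z_m=1/\gamma_S\ge\rho^{m-1}.\tag{4}$$
In particular, $n^{\gamma_S}\le e$ as soon as $m\ge m_n:=\lceil1+\log_\rho\log n\rceil$.

### 3.2 The algorithm

Let $S\ge K$. A state $(k,j)$ consists of a candidate arm $k$ and a height $j\in\{1,\dots,m\}$. If $K\nmid S$ there is also a *root*, of height $0$. With $M=n^{\gamma_S}$, define
$$D^{\rho-1}=8KB_1^4\,2^{\rho/(\rho-1)},\qquad u_j^\alpha=D\,2^{j/(\rho-1)}M^{z_j},\qquad v^{\rho\alpha}=4B_1^2M,\qquad\varepsilon_j=2^{-j}Mu_j^{-\alpha}.$$
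Then $\varepsilon_j\le1/2$ for $j\ge1$, and $u_m^\alpha\ge n$.

> **Algorithm 1: ExtremeLadder**
>
> *To start or restart:* go to the root if there is one. Otherwise go to $(k,1)$ with $k$ uniformly random.
>
> *At the root:* pull a uniformly random arm $k$. If the reward exceeds $u_0$, go to $(k,1)$.
>
> *In state $(k,j)$:*
> 1. With probability $\varepsilon_j$, make a *challenge*: pull a uniformly random arm other than $k$, and restart if the reward exceeds $v$.
> 2. Otherwise pull $k$. If $j<m$ and the reward exceeds $u_j$, go to $(k,j+1)$.
>
> In all other cases the state is unchanged.

A wrong candidate seldom reaches height $j$. The algorithm can therefore afford a long test there, with a high threshold, which makes height $j+1$ much harder to reach. This is why $z_j$ grows geometrically. Unlike ExtremeETC, the algorithm never commits: challenges continue at the top.

**Lemma 1.** *On $\mathcal C(\alpha,\rho,B)$, suppose $x\ge2B^2\bar u$, where $\bar u$ is the largest of $v$ and the $u_j$ with $j<m$. Then ExtremeLadder satisfies $W_n(x)\le c\,n^{\gamma_S}$, where $c$ depends only on $K,\rho,B$.*

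**Theorem 2.** *There are $c_1$ and $n_0$, depending only on $K,\alpha,\rho,B$, such that for all $S\ge1$ and $n\ge n_0$ some $S$-state strategy satisfies*
$$\sup_{\mathcal C(\alpha,\rho,B)}r_n\le c_1n^{\gamma_S-1}.$$
*For $S\ge K$, one may take ExtremeLadder with $\min(S,Km_n)$ states.*

Both results are proved in the Appendix.

## 4 Lower bound on the expected extreme regret

We first bound what one transition can reveal. Fix $x>1$. Let $H$ and $L$ be the exact Pareto laws of indices $\alpha$ and $\rho\alpha$, conditioned on $[1,x]$. Write $Hf=\int f\,dH$.

**Lemma 2.** *Every measurable $f$ with values in $[0,1]$ satisfies $(Hf)^\rho\le Lf\le\rho\,Hf$.*

*Proof.* Let $\eta=x^{-\alpha}$. The variable $(X^{-\alpha}-\eta)/(1-\eta)$ is uniform on $[0,1]$ under $H$. Under $L$ it has a density $g(w)$ proportional to $(\eta+(1-\eta)w)^{\rho-1}$. This density is increasing, and $g(tw)\ge t^{\rho-1}g(w)$ for $t\in[0,1]$. Hence $1=\int_0^1g\ge g(1)/\rho$, which gives the upper bound. For $t=Hf$, monotonicity gives $Lf\ge\int_0^tg=t\int_0^1g(tw)\,dw\ge t^\rho$. ∎

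Once the reward laws are fixed, $(s_t)$ is a Markov chain, with transition matrix $P$. For a set $U$ of states, define
$$\mu^h(s)=\sum_{t\le h}\mathbb P(s_t=s),\qquad\Phi^h(U)=\lambda(U)+\sum_{s\notin U}\mu^h(s)P(s,U),\qquad\Psi^h(U)=\sum_{s\in U}\mu^h(s)P(s,U^c).$$
The last two quantities are the expected numbers of entries into $U$ and exits from $U$. Both are nondecreasing in $h$, and
$$\Phi^h(U)=\Psi^h(U)+\mathbb P(s_{h+1}\in U)\qquad(h\ge0).\tag{5}$$
Averaging (5) over time gives, for $1\le h<h'$,
$$\frac{\mu^h(U)}h\le\Phi^h(U)\le\Psi^{h'}(U)+\frac{\mu^{h'}(U)}{h'-h}.\tag{6}$$

The idea of ranking states by a ratio of occupation measures and balancing the flow across each cut is due to Hellman and Cover (1970). Their bound rests on a bounded likelihood ratio. Here the exploration budget takes its place, because it limits how rare a useful transition can be.

**Theorem 3.** *There are $c_2>0$ and $n_0$, depending only on $K,\alpha,\rho$, with the following property. For all $S\ge1$ and $n\ge n_0$, every $S$-state strategy has*
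$$r_n\ge c_2n^{\gamma_S-1}$$
*on one of the $K$ exact Pareto instances in which one arm has index $\alpha$ and all others have index $\rho\alpha$.*

*Proof.* Take $x=(2n)^{1/\alpha}$. In *problem $k$*, arm $k$ has law $H$ and the others have law $L$. A subscript $k$ on $\mathbb E$, $\mu^h$ or $\Phi^h$ refers to this problem. Let
$$N=\sum_{k=1}^K\mathbb E_k\big[\#\{t\le n:I_t\ne k\}\big].$$
By Theorem 1(ii), it suffices to prove $N\ge c\,n^{\gamma_S}$ with $c=c(\rho)>0$.

The first round alone gives $N\ge K-1\ge1$, which settles the case $m\ge m_n$. Assume $m<m_n$ and set $h_j=\lceil n(1-2^{-j-1})\rceil$. For large $n$ we have $h_{j+1}-h_j\ge n2^{-j-3}$ for all $j\le m$.

Let $A=20\rho\,6^\rho$ and $\theta_0=1$, and define
$$\theta_{j+1}=A2^j\theta_j^\rho N^{\rho-1+\kappa},\tag{7}$$
with one exception: if $K\mid S$, put $\theta_1=AN^\kappa$. The numbers $e_j=\log(\theta_jN^{1-z_j})$ satisfy $e_{j+1}=\rho e_j+\log(A2^j)$, starting from $e_0=0$ or $e_1=\log A$. Thus $e_m\le a\rho^m$, where $a=\sum_{j\ge0}\rho^{-j-1}\log(A2^j)$. By (4),
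$$\theta_mN\le(e^{\rho a}N)^{1/\gamma_S}.$$
It is therefore enough to derive a contradiction from the assumption $\theta_mN\le n/8$.

Fix $k$. For $0\le j\le m$, put
$$\mu=\mu_k^{h_0},\qquad\mu'_j=\sum_{l\ne k}\mu_l^{h_j},\qquad U_j=U_j^k=\{s:\mu(s)>\theta_j\mu'_j(s)\},$$
$$\varphi_j=\Phi_k^{h_0}(U_j),\qquad\varphi'_j=\sum_{l\ne k}\Phi_l^{h_j}(U_j).$$
The sets $U_j$ decrease with $j$. The sets $U_0^1,\dots,U_0^K$ are disjoint.

*Step 1: each $U_j$ is visited.* By the definitions of $N$ and $U_j$,
$$\sum_s\mu(s)(1-q_s(k))\le N,\qquad\sum_{s\notin U_j}\mu(s)q_s(k)\le\theta_jN.\tag{8}$$
Hence $\mu(U_j^c)\le2\theta_jN\le h_0/2$. So $U_j\ne\emptyset$, and $\varphi_j\ge1/2$ by (6).

*Step 2: the other problems also enter $U_j$.* We claim that
$$\varphi'_j\ge6^{-\rho}\theta_j^{-\rho}N^{1-\rho}\varphi_j.\tag{9}$$
Split $\varphi_j$ into three parts: the initial mass, the entries after a pull of an arm $i\ne k$, and the entries after a pull of $k$. One part is at least $\varphi_j/3$.

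If it is the first, then $\varphi'_j\ge\varphi_j/3$. If it is the second, note that $\mu'_j\ge\mu/\theta_j$ outside $U_j$. By Lemma 2, changing the problem divides the relevant transition probabilities by at most $\rho$. So $\varphi'_j\ge\varphi_j/(3\rho\theta_j)$. Both bounds imply (9).

If it is the third, let $f_s(y)$ be the probability of moving from $s$ into $U_j$ after arm $k$ returns $y$. Lemma 2, Jensen's inequality and (8) give
$$\varphi'_j\ge\theta_j^{-1}\sum_{s\notin U_j}\mu(s)q_s(k)(Hf_s)^\rho\ge\theta_j^{-1}(\varphi_j/3)^\rho(\theta_jN)^{1-\rho}.$$
This implies (9), because $\varphi_j\ge1/2$.

*Step 3: exits are limited.* Suppose that $j<m$ and $U_{j+1}=U_j$. Then $\mu'_{j+1}\le\mu/\theta_{j+1}$ on $U_j$.

Let $p_{s,i}$ be the probability, in problem $k$, of leaving $U_j$ from $s$ when arm $i$ is pulled. By Lemma 2, the same probability in any other problem is at most $\rho\,p_{s,k}$ if $i=k$, and at most $p_{s,i}^{1/\rho}$ if $i\ne k$. By (5), $\sum_{s\in U_j}\sum_i\mu(s)q_s(i)p_{s,i}\le\varphi_j$. Hölder's inequality and (8) then give
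$$\sum_{s\in U_j}\sum_{i\ne k}\mu(s)q_s(i)p_{s,i}^{1/\rho}\le\varphi_j^{1/\rho}N^\kappa.$$
Apply the upper bound in (6) to each problem $l\ne k$, with horizons $h_j$ and $h_{j+1}$. Summing over $l$ and using $\varphi_j\ge1/2$, we obtain
$$\varphi'_j\le\frac{\rho\varphi_j+\varphi_j^{1/\rho}N^\kappa+2^{j+3}}{\theta_{j+1}}\le\frac{19\rho\,2^jN^\kappa}{\theta_{j+1}}\,\varphi_j.\tag{10}$$
When $\theta_{j+1}$ is given by (7), this contradicts (9). In that case, therefore, $U_{j+1}\subsetneq U_j$.

*Step 4: counting states.* If $K\nmid S$, we get $U_0^k\supsetneq\dots\supsetneq U_m^k\ne\emptyset$ for every $k$. Disjointness gives $S\ge K(m+1)$, a contradiction.

If $S=Km$, we get $|U_1^k|\ge m$ for every $k$. Hence $U_1^k=U_0^k$ for every $k$, and these sets partition the states. Let $\phi_{lk}=\Phi_l^{h_0}(U_0^k)$ and $\Sigma=\sum_k\sum_{l\ne k}\phi_{lk}$. The initial masses alone give $\Sigma\ge K-1$. Every exit from one set is an entry into another, so (5) gives $\phi_{ll}\le1+\sum_{k\ne l}\phi_{lk}$. Thus
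$$\sum_k\phi_{kk}\le K+\Sigma\le3\Sigma,$$
and some $k$ has $\varphi_0\le3\varphi'_0$. But (10) with $j=0$ gives $\varphi'_0\le(19\rho/A)\varphi_0<\varphi_0/6$, again a contradiction. ∎

These instances lie in $\mathcal C(\alpha,\rho,B)$ for every $B\ge1$, so Theorems 2 and 3 match. Formula (1) gives the following consequences.

**Corollary 1.** *Consider the worst case over the instances of $\mathcal C(\alpha,\rho,B)$ with $\alpha_*=\alpha$.*

*(i) A fixed number $S$ of states allows $\mathbb E[R_n]\to0$ if and only if $\gamma_S<1-1/\alpha$.*

*(ii) For $d>0$, the least number of states allowing $\mathbb E[R_n]\le(\log n)^dn^{1/\alpha-1}$ is $K\log_\rho(\log n/\log\log n)+O(1)$.*

## 5 Unknown tails

### 5.1 A necessary and sufficient condition

We now require one sequence of strategies, indexed by the horizon, to work on every $K$-armed instance. Constants in $O(\cdot)$ may depend on the instance.

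**Theorem 4.** *Let $N_n/\log n\to\infty$, with $N_n=O(n^\delta)$ for some $\delta<1$. There is a sequence of $S_n$-state strategies satisfying*
$$\mathbb E[R_n]=O\big(N_n\,n^{1/\alpha_*-1}\big)$$
*on every instance if and only if*
$$\frac{S_n\log(1+N_n/S_n)}{\log n}\longrightarrow\infty.\tag{11}$$
*The condition is already necessary for exact Pareto arms with indices in $[2,3]$.*

The strategy must now rule out that a suboptimal arm is heavier than the best one. Only pulls of that suboptimal arm carry this information, so long tests of the candidate no longer help. The next lemma makes this precise. It is proved in the Appendix, as are Theorem 4 and Corollary 2.

**Lemma 3.** *Consider two problems that differ only in arm $2$, whose law is $L$ in the first and $H$ in the second. Let $N\ge1$. Suppose that, in expectation over the first $h$ rounds, an $S$-state strategy pulls arm $2$ at most $N$ times in the first problem and the other arms at most $N$ times in total in the second. Then*
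$$\tfrac12\log(h/N)\le\kappa S\log(1+N/S)+c(\rho)S.$$

**Corollary 2.** *For strategies that must work on every instance:*

*(i) Vanishing regret is achievable if and only if $S_n\to\infty$.*

*(ii) For $d>1$, regret $O((\log n)^dn^{1/\alpha_*-1})$ is achievable if and only if $S_n\log\log n/\log n\to\infty$.*

### 5.2 The ExtremeVote algorithm

The upper bound uses a single threshold $u$ and only the bit $\mathbf 1\{X>u\}$. Exceedances were used for this problem by Streeter and Smith (2006) and in the reduction to classical bandits of Achab et al. (2017). We feed them to the majority-vote counter of Boyer and Moore (1991), stopped at a height $J$. This takes $KJ+1$ states.

> **Algorithm 2: ExtremeVote$(u,J)$**
>
> Start at the root. In state $(k,J)$, pull $k$ forever.
>
> In any other state, pull a uniformly random arm $i$. If the reward exceeds $u$, move as follows.
> 1. From the root, go to $(i,1)$.
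> 2. From $(k,j)$, go to $(k,j+1)$ if $i=k$ and to $(k,j-1)$ otherwise, where $(k,0)$ is the root.

Table 1 compares the memory that suffices for the regret guarantee of ExtremeETC.

| Algorithm | Side information | Memory |
|---|---|---|
| ExtremeHunter | $b$ | $O(n)$ reals |
| ExtremeETC | $b$ | $O((\log n)^{2(2b+1)/b})$ reals |
| QoMax-ETC | none | $O(\log n)$ reals |
| ExtremeVote | none | $\log_2(\log n/\log\log n)+\omega(1)$ bits |
| ExtremeLadder | $\alpha,\rho,B$ | $\log_2\log\log n+O(1)$ bits |

*Table 1. Here $K$ is fixed and $\omega(1)$ is any sequence tending to infinity. The last two rows are optimal, by Corollaries 2 and 1.*

## 6 A numerical example

The experiment of Achab et al. (2017) has three arms with indices $1.5$, $10$ and $15$. The corresponding class has $K=3$, $\alpha=3/2$ and $\rho=20/3$. On its instances with $\alpha_*=3/2$, the minimax regret is of order $n^{\gamma_S-1/3}$.

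| $S$ | 1, 2 | 3 | 4, 5 | 6 | 7, 8 |
|---|---|---|---|---|---|
| $\gamma_S$ | $1$ | $20/37$ | $60/451$ | $60/791$ | $180/9173$ |
| $\gamma_S-1/3$ | $0.667$ | $0.207$ | $-0.200$ | $-0.257$ | $-0.314$ |

*Table 2. Asymptotic exponents, computed from (1).*

On this class, two bits of memory are necessary and sufficient for vanishing regret. Three bits bring the exponent within $0.02$ of the value $-1/3$ achieved by ExtremeETC.

## 7 Conclusion

When the tail indices are separated by a known interval, we have found the minimax extreme regret up to constants for every memory size. The exponent $\gamma_S$ decays geometrically in the number of states per arm. For unknown tails, condition (11) says exactly which memory sizes allow a given regret rate, over the range of Theorem 4.

Two questions remain open. Our constants are not sharp in $K$, and we do not know whether strategies without randomization can attain the exponent (1).

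## A Appendix

### A.1 Proof of Lemma 1

Run the algorithm indefinitely on the conditioned arms, so that (3) holds at every threshold used. An *attempt* begins at a start or restart. It *succeeds*, and ends, if it completes $n$ rounds in $(k^*,m)$ without a restart. Otherwise it ends at the next restart. The first $n$ rounds are contained in the attempts up to the first success. By Wald's identity,
$$W_n(x)\le\frac{\mathbb E^x[\text{suboptimal pulls in one attempt}]}{\mathbb P^x(\text{the attempt succeeds})}.\tag{12}$$

*The right candidate.* An attempt selects $k^*$ with probability at least $1/(KB_1^2)$. This is clear without a root, and follows from (3) at $u_0$ with one. Condition on this event.

The expected time spent in $(k^*,j)$ is at most $2B_1u_j^\alpha$. For $j<m$, this holds because each round leads upward with probability at least $u_j^{-\alpha}/(2B_1)$. For $j=m$, it holds because $n\le u_m^\alpha$. The expected number of challenges is therefore at most
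$$\sum_{j=1}^m2B_1u_j^\alpha\varepsilon_j\le2B_1M.$$
Each challenge causes a restart with probability at most $B_1v^{-\rho\alpha}=1/(4B_1M)$. The conditional probability of success is thus at least $1/2$, and the denominator in (12) is at least $1/(2KB_1^2)$.

*Wrong candidates.* For $j\ge1$, let $\tau_j$ be the expected time an attempt spends at height $j$ with a wrong candidate. Let $\tau_0$ be its expected time at the root. With a wrong candidate at height $j$, each round causes a restart with probability at least $\varepsilon_jv^{-\alpha}/(KB_1)$. Once there, the expected stay is therefore at most
$$\sigma_j=4KB_1^3\,2^jM^{-\kappa}u_j^\alpha.$$
Each round counted in $\tau_j$ leads to a wrong state of height $j+1$ with probability at most $B_1u_j^{-\rho\alpha}$. Since $z_{j+1}=\rho z_j+\kappa$,
$$\tau_{j+1}\le B_1u_j^{-\rho\alpha}\sigma_{j+1}\tau_j=4KB_1^4\,2^{\rho/(\rho-1)}D^{1-\rho}\tau_j=\tau_j/2.$$
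With a root, $\tau_0\le KB_1u_0^\alpha=KB_1DM$. Without one, $z_1=1+\kappa$ gives $\tau_1\le\sigma_1=8KB_1^3D\,2^{1/(\rho-1)}M$.

The numerator in (12) is at most $2B_1M+\sum_j\tau_j$, which is bounded by a constant multiple of $M$. ∎

### A.2 Proof of Theorem 2

If $S<K$, then $\gamma_S=1$ and the bound $r_n\le1$ suffices. If $S>Km_n$, using only $Km_n$ states multiplies $n^{\gamma_S}$ by at most $e$. We may therefore assume $1\le m\le m_n$.

For $j<m$ we have $z_j\le z_m/\rho$, so $u_j^\alpha\le D\,2^{m_n/(\rho-1)}n^{1/\rho}$. Also $v^\alpha\le4B_1^2n^{1/\rho}$. Hence $x_0=2B^2\bar u$ satisfies $x_0^\alpha\le n^{1/\rho+o(1)}$, uniformly in $S$. For large $n$,
$$F_*(x_0)^n\le\exp(-nx_0^{-\alpha}/B)\le1/n.$$
Lemma 1 and Theorem 1(i) conclude the proof. ∎

### A.3 Proof of Lemma 3

Put $\Theta=\sqrt{h/N}/(32\rho)$. The claim is trivial if $\Theta\le1$, so assume $\Theta>1$. Primes refer to the second problem. Let $\bar\mu,\bar\Phi,\bar\Psi$ be the averages of $\mu^t,\Phi^t,\Psi^t$ over $0\le t<h$. Then
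$$\bar\mu(s)=\sum_{t\le h}(1-t/h)\,\mathbb P(s_t=s),\qquad\bar\Phi(U)=\bar\Psi(U)+\mu^h(U)/h,$$
where the second identity comes from (5).

By Lemma 2, $P'\ge P/\rho$ entrywise. So $\ell(s)=\bar\mu(s)/\bar\mu'(s)$ is finite whenever $\bar\mu(s)>0$. Set $\ell(s)=0$ for the other states. Fix $\theta\in[1,\Theta]$ and let $U=\{s:\ell(s)>\theta\}$. We omit $U$ from the notation for flows.

Splitting each occupation time according to whether arm $2$ is pulled gives
$$\bar\mu(U^c)\le N+\theta N\le h/16,\qquad\bar\mu'(U)\le N+N/\theta\le2N.$$
Since $\bar\mu$ has total mass $(h-1)/2$, we get $\bar\Phi\ge\bar\mu(U)/h\ge1/4$.

Let $d=\lceil\sqrt{hN}\rceil$. Treating the last $d$ rounds separately,
$$(\mu')^h(U)\le d+(h/d)\,\bar\mu'(U)\le4\sqrt{hN}.$$
Hence $(\mu')^h(U)/h\le\bar\Phi/(2\rho\theta)$. On the other hand $\bar\Phi'\ge\bar\Phi/(\rho\theta)$, because $\bar\mu'\ge\bar\mu/\theta$ outside $U$. It follows that
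$$\bar\Psi'\ge\bar\Phi/(2\rho\theta).\tag{13}$$

Let $N_s=\bar\mu(s)q_s(2)$, so that $\sum_sN_s\le N$. For $s\in U$, let $w_s=\bar\mu(s)P(s,U^c)/\bar\Phi$, so that $\sum_{s\in U}w_s\le1$. Only arm $2$ changes between the problems, so Lemma 2 gives
$$\bar\mu(s)P'(s,U^c)\le\bar\Phi w_s+N_s^\kappa(\bar\Phi w_s)^{1/\rho}\le5\bar\Phi\,w_s^{1/\rho}(1+N_s)^\kappa.$$
With $a_s=10\rho(1+N_s)^\kappa$, inequality (13) then yields $1\le\sum_{s\in U}w_s^{1/\rho}\,\theta a_s/\ell(s)$. By Hölder's inequality, $\sum_{s\in U}(\theta a_s/\ell(s))^{1/\kappa}\ge1$. This remains true when each term is capped at $1$:
$$1\le\sum_{s:\,\ell(s)>\theta}\min\big\{1,(\theta a_s/\ell(s))^{1/\kappa}\big\}.$$
Integrate against $d\theta/\theta$ over $[1,\Theta]$. The term of state $s$ has integral $\kappa+\log a_s$ over the whole of $(0,\ell(s))$. By concavity of the logarithm,
$$\log\Theta\le S\big(1+\log(10\rho)\big)+\kappa S\log(1+N/S).\qquad∎$$

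### A.4 Proof of Theorem 4

*Necessity.* Suppose that $S_n\log(1+N_n/S_n)\le\Lambda\log n$ along a subsequence. The map $s\mapsto s\log(1+N_n/s)$ is increasing and $N_n/\log n\to\infty$. Hence $S_n=o(\log n)$ along this subsequence.

Fix $\rho\in(1,3/2]$ and $\alpha=2$, and consider two exact Pareto instances. In the first, arm $1$ has index $2\sqrt\rho$ and all others have index $2\rho$. The second is obtained by changing the index of arm $2$ to $2$.

Let $x=(2n)^{1/(2\sqrt\rho)}$ and $h=\lfloor x^2/2\rfloor$. Theorem 1(ii) applies to both instances with these values. The assumed regret bound therefore gives $W_h(x)=O(N_n)$ for both. Apply Lemma 3 to the conditioned instances, with $N$ a constant multiple of $N_n$. Dividing by $\log n$ and passing to the limit along the subsequence gives
$$\tfrac12(\rho^{-1/2}-\delta)\le(1-1/\rho)\Lambda.$$
This is false for $\rho$ close to $1$.

*Sufficiency.* Condition (11) still holds if $S_n$ is replaced by $\min(S_n,\lceil\log n\rceil)$, so assume $S_n\le\lceil\log n\rceil$. Then $N_n/S_n\to\infty$ and
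$$\omega_n=\frac{S_n\log(N_n/S_n)}{\log n}\to\infty.$$
In particular $S_n\to\infty$. For large $n$, run ExtremeVote with
$$J=\lfloor(S_n-1)/K\rfloor,\qquad u=(N_n/S_n)^{1/\sqrt{\omega_n}}=n^{\sqrt{\omega_n}/S_n}.$$
These choices give $u\to\infty$, $u=n^{o(1)}$ and $J\log u/\log n\to\infty$.

Any instance lies in $\mathcal C(\alpha_*,\alpha_{(2)}/\alpha_*,B)$ for some $B$. Condition its arms on $[0,x]$, where $x\ge x_0=2B^2u$. Under uniform sampling, the arms producing the successive exceedances of $u$ are i.i.d. By (3), each differs from $k^*$ with probability
$$p\le KB_1^2\,u^{-(\alpha_{(2)}-\alpha_*)},$$
and the mean time between exceedances is at most $KB_1u^{\alpha_*}$.

Give the height a positive sign when the candidate is $k^*$ and a negative sign otherwise. An exceedance by $k^*$ raises this signed height by $1$, and any other exceedance lowers it by at most $1$. Until commitment, it therefore dominates the simple random walk that steps down with probability $p$. For $p<1/2$, this walk reaches $J$ after $J/(1-2p)$ steps on average, and ever reaches $-J$ with probability $(p/(1-p))^J$. Thus
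$$W_n(x)\le\frac{KB_1u^{\alpha_*}J}{1-2p}+n\Big(\frac p{1-p}\Big)^J.$$
The first term is $O\big(S_n(N_n/S_n)^{\alpha_*/\sqrt{\omega_n}}\big)=O(N_n)$. The second tends to $0$, since $u\to\infty$ and $J\log u/\log n\to\infty$. Both bounds are uniform in $x\ge x_0$.

As $x_0=n^{o(1)}$, we also have $F_*(x_0)^n\le1/n$ for large $n$. Theorem 1(i) gives $r_n=O(N_n/n)$. ∎

### A.5 Proof of Corollary 2

(i) For indices in $[2,3]$, vanishing regret implies the regret bound of Theorem 4 with $N_n=n^{2/3}$. Then (11) forces $S_n\to\infty$. Conversely, let $S_n\to\infty$, and assume without loss of generality that $S_n\le\lceil\log n\rceil$. Then $N_n=n^{1/\sqrt{S_n}}$ satisfies (11) and the hypotheses of Theorem 4. Since $N_n=n^{o(1)}$ and $\alpha_*>1$, the regret vanishes.

(ii) Take $N_n=(\log n)^d$. Neither (11) nor the stated condition changes if $S_n$ is capped at $\lceil\log n\rceil$. After capping, $\log(1+N_n/S_n)$ is of order $\log\log n$, so the two conditions are equivalent. ∎
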